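# On the Spatial Pattern of $l_p$ Gains in Time-Varying Synchronization Networks with Reciprocal Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time-invariant consensus network, the $l_p$ gain from a source to a target never exceeds the largest gain on a separating cutset. We extend this comparison to networks whose link weights vary with time and state, within a factor $r$ of their nominal values and equally in both directions. For $1<p<\infty$ and self-weights bounded away from zero, the gain grows across a cutset by at most an explicit constant times a power of a normalized resistance distance $\rho$. The bound does not depend on the network's size, and it equals one when $r=1$. Put $\nu=(r-1)/(r+1)$. For $r>1$, $p\ne1+\nu$, and step sizes below a threshold that depends only on $p$ and $r$, the optimal power is exactly $\nu^2/(p-1+\nu^2)$. For $p>1+\nu$, bidirectional strings attain this power. Without reciprocity, no bound in terms of $\rho$ holds.

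## I. Introduction

Much of the input-output analysis of dynamical networks asks whether a local disturbance weakens as it spreads. Sarker and Roy [1, Theorem 1] showed that it does in the standard discrete-time synchronization model: the $l_p$ gain at a target is at most the largest gain on any cutset separating it from the source. Roy, Sarker and Xue [2] gave frequency-domain conditions for the corresponding energy comparison among identical linear subsystems. Both results concern time-invariant linear networks. The conclusions of [1] anticipate time-varying and nonlinear extensions, but give no statement. In a related line of work, the string stability literature seeks conditions for bounds that are uniform in a string's length [3], [4].

Here we treat time-varying and state-dependent weights on arbitrary graphs. We show that the comparison in [1] fails for finite $p$ under arbitrarily small fluctuations. Our main contribution is the law that replaces it when the fluctuations are reciprocal and $1<p<\infty$. Theorem 1 gives an explicit bound that contains [1, Theorem 1] as the case of no fluctuation. Theorems 2–4 determine the optimal exponent for sufficiently small step sizes, apart from one critical value of $p$. Theorem 5 shows that neither reciprocity nor a restriction on the step size can be dropped.

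Several related ideas come from other fields. Random walks on changing graphs behave very differently depending on whether their invariant measure stays fixed [5], [6], and the examples in Theorem 5 are of a type familiar from that literature. The failure of the comparison is a discrete relative of singular elliptic and parabolic measures [7], [8]. Our exponent also occurs in an upper bound of Prause and Smirnov for the integral means of planar quasisymmetric maps [9, Theorem 3.1]; their result is not used here. Powers of a Green's function are a standard tool for Hardy inequalities [10], and our string example is modeled on Burkholder's extremal martingales [11].

## II. Model and Goals

We consider a network of nodes with scalar states, driven at a source node $s$:
$$X(k+1)=A(k)X(k)+e_su(k),\qquad X(0)=0.\tag{1}$$
Each $A(k)=[a_{ij}(k)]$ is nonnegative with row sums at most one. It may depend on time, on the state history, and on the input. An off-diagonal entry $a_{ij}(k)$ can be positive only if $j\to i$ is an edge of a fixed digraph $\Gamma$. Every vertex of $\Gamma$ is assumed reachable from $s$.

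Fix a target $q\ne s$ and a **separating cutset** $C$, that is, a vertex set that excludes $s$ and $q$ and meets every directed path from $s$ to $q$. The **target partition** $Z$ consists of the vertices that reach $q$ by a path avoiding $C$. Thus $s\notin Z$, and every edge into $Z$ starts in $Z\cup C$.

Our assumptions concern only the rows indexed by $Z$. They involve constants $\pi_i>0$ and $f_{ij},w_{ij}\ge0$, with $f_{ii}=w_{ii}=0$ and with $f_{ij}+w_{ij}>0$ on the edges $j\to i$, $j\ne i$. They also involve a **fluctuation factor** $r\ge1$ and a **step size** $h\in(0,1]$.

- **(A1)** For $i\in Z$ and $j\in Z\cup C$ with $j\ne i$,
$$\pi_ia_{ij}(k)=f_{ij}+t_{ij}(k)w_{ij},\qquad 1/r\le t_{ij}(k)\le r.$$
- **(A2)** The fluctuating part is reciprocal: $w_{ij}=w_{ji}$ and $t_{ij}(k)=t_{ji}(k)$ for $i,j\in Z$.
- **(A3)** The fixed directed part satisfies $\sum_{i\in Z}f_{ij}\le\sum_{l\in Z\cup C}f_{jl}$ for $j\in Z$.
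- **(A4)** $\sum_{j\ne i}a_{ij}(k)\le h$ for $i\in Z$.

A pair $\{i,j\}$ with $w_{ij}>0$ is called a **link**. No limit is placed on how fast $t_{ij}$ varies.

Every constant, strongly connected model in [1] satisfies these assumptions with $r=h=1$. To see this, raise the diagonal of $A$ until it is stochastic, let $\pi$ be the resulting stationary distribution, and take $w=0$ and $f_{ij}=\pi_ia_{ij}$ for $j\neq i$.

Next we define the distance from the cutset to the target. Let $\mathcal L$ be the matrix on $Z$ with diagonal entries $\sum_{j\in Z\cup C}(f_{ij}+w_{ij})$ and off-diagonal entries $-(f_{ij}+w_{ij})$. All of $Z$ is reachable from $C$, so $\mathcal L$ is a nonsingular M-matrix. Define
$$g^T=e_q^T\mathcal L^{-1}\ge0,\qquad b_i=\sum_{c\in C}(f_{ic}+w_{ic}),\qquad b=\sum_{i\in Z}b_i,\qquad \rho=b\,g_q,$$
and put $g_c=0$ on $C$. Since $(\mathcal L\mathbf 1)_i=b_i$, we have
$$\sum_{i\in Z}g_ib_i=1.\tag{2}$$
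When $f=0$, $g_q$ is the effective resistance between $q$ and $C$. If the links also have unit weight, $\rho$ is at most the graph distance from $C$ to $q$ times the number of links between $C$ and $Z$.

Signal norms are taken over $k=0,\dots,k_f$. The $l_p$ gain at node $i$ is $G_p(i,k_f)=\sup_{u\ne0}\|x_i\|_p/\|u\|_p$. Our goal is to characterize the **amplification**
$$\mathcal A_p=\frac{G_p(q,k_f)}{\max_{c\in C}G_p(c,k_f)},$$
whenever the denominator is nonzero. Induction on $k$ gives $\mathcal A_\infty\le1$, so the question concerns finite $p$.

## III. Main Results: Spatial Pattern Analysis under Fluctuations

Throughout, we write
$$\nu=\frac{r-1}{r+1},\qquad \gamma_*=\frac{p\nu^2}{p-1+\nu^2},\qquad K(\gamma)=\frac1{1-\gamma}\Big(1+\frac{rp\rho}{\gamma}\Big)^{\gamma},\qquad K(0)=1.$$
For $p>1$ and $0<\lambda\le1$, let
$$\gamma_\lambda=\frac{p\nu^2}{p\nu^2+\lambda(p-1)(1-\nu^2)},\qquad D_\lambda(x,y)=\lambda px^{p-1}(y-x)+(1-\lambda)(y^p-x^p).$$
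Note that $\gamma_1=\gamma_*$. When $r=1$ we also allow $\lambda=0$, with $\gamma_0=0$. For $x,y\ge0$, convexity gives
$$-px^p\le D_\lambda(x,y)\le y^p-x^p.\tag{3}$$

The upper bounds rest on two lemmas. The first measures the dissipation in one averaging step.

**Lemma 1.** *Let $p>1$ and $0<h\le1$, and set*
$$\lambda=1-h^{p-1}\ \ (p\le2),\qquad \lambda=\frac{1-h-(1-h)^p}{(p-1)h}\ \ (p\ge2).\tag{4}$$
*Then $((1-h)x+hy)^p-x^p\le hD_\lambda(x,y)$ for all $x,y\ge0$.*

*Proof.* By continuity, assume that $x$ and $y$ are positive and distinct. Put $\Phi(\tau)=((1-\tau)x+\tau y)^p$. By Taylor's formula, the claim is that
$$\frac{\int_0^h(1-\tau/h)\Phi''\,d\tau}{\int_0^1(1-\tau)\Phi''\,d\tau}\le1-\lambda.$$
The left side is the mean of the nonincreasing function $(1-\tau/h)_+/(1-\tau)$ under a density proportional to $(1-\tau)\Phi''$. If $p\le2$, then $\Phi''/\tau^{p-2}$ is nondecreasing. If $p\ge2$, then $\Phi''/(1-\tau)^{p-2}$ is nondecreasing. By Chebyshev's integral inequality, the mean is at most its value for $\Phi=\tau^p$ or $\Phi=(1-\tau)^p$, respectively. That value is $1-\lambda$. ∎

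The number in (4) lies in $(0,1)$ for $h<1$, and tends to one as $h\to0$. The second lemma shows that a concave weight absorbs the fluctuation of a link.

**Lemma 2.** *Let $p>1$, $\gamma=\gamma_\lambda$, $g_0>0$ and $\psi(z)=(z+g_0)^{1-\gamma}$. Write $\psi_i=\psi(g_i)$ and $\psi_i'=\psi'(g_i)$. For $x,y\ge0$ and $t\in[1/r,r]$,*
$$t\big[\psi_iD_\lambda(x,y)+\psi_jD_\lambda(y,x)\big]+(g_j-g_i)(\psi_j'y^p-\psi_i'x^p)\le-\mathcal D\le0.\tag{5}$$
*Here, with $\Psi(\tau)=\psi((1-\tau)g_i+\tau g_j)$ and $\Phi(\tau)=((1-\tau)x+\tau y)^p$,*
$$\mathcal D=\int_0^1\big(t\lambda\Psi\Phi''+(t-1)\Psi'\Phi'-\Psi''\Phi\big)\,d\tau.$$

*Proof.* Write $[F]=F(1)-F(0)$. The left side of (5) equals
$$-t\lambda[\Psi\Phi']-t(1-\lambda)[\Psi][\Phi]+[\Psi'\Phi].$$
Since $\Psi'$ is nonincreasing and $\Phi'$ is nondecreasing, $[\Psi][\Phi]\ge\int_0^1\Psi'\Phi'\,d\tau$. Writing the other two brackets as integrals of derivatives gives the first inequality. The integrals converge even if $x$ or $y$ vanishes, because $p>1$.

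Unless $x=y=0$, put $U=\Phi'/\Phi$ and $W=\Psi'/\Psi$. The integrand of $\mathcal D$ is
$$\Psi\Phi\Big(t\lambda\frac{p-1}{p}U^2+(t-1)UW+\frac{\gamma}{1-\gamma}W^2\Big).$$
This is nonnegative, since
$$\frac{(t-1)^2}{4t}\le\frac{(r-1)^2}{4r}=\frac{\nu^2}{1-\nu^2}=\lambda\,\frac{p-1}{p}\,\frac{\gamma}{1-\gamma}.\qquad∎$$

We can now state the cutset comparison.

**Theorem 1.** *Assume (A1)–(A4) and $1<p<\infty$, and suppose that $h<1$ or $r=1$. Let $\lambda$ be given by (4). There is a probability vector $\mu$ on $C$, independent of the input, the horizon and the fluctuations, such that*
$$\|x_q\|_p^p\le K(\gamma_\lambda)\sum_{c\in C}\mu_c\|x_c\|_p^p.\tag{6}$$
*In particular, $\mathcal A_p^p\le K(\gamma_\lambda)$.*

*Proof.* Fix $k$, and write $y_i=|x_i(k)|$ and $\gamma=\gamma_\lambda$. For $i\in Z$,
$$|x_i(k+1)|\le\Big(1-\sum_{j\ne i}\frac{a_{ij}}h\Big)y_i+\sum_{j\ne i}\frac{a_{ij}}h\big((1-h)y_i+hy_j\big).$$
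By (A4), this is a convex combination. Jensen's inequality and Lemma 1 give
$$|x_i(k+1)|^p-y_i^p\le\sum_{j\ne i}a_{ij}D_\lambda(y_i,y_j).$$
Take $\psi$ from Lemma 2, and let $V(k)=\sum_{i\in Z}\pi_i\psi_i|x_i(k)|^p$. With $\Delta$ denoting the forward difference in time,
$$\Delta V\le\sum_{i\in Z}\sum_{j\in Z\cup C}\psi_i(f_{ij}+t_{ij}w_{ij})D_\lambda(y_i,y_j).\tag{7}$$
Let $\epsilon_j\ge0$ be the slack in (A3). Column $j$ of $g^T\mathcal L=e_q^T$ reads
$$\mathbf 1_{j=q}=\epsilon_jg_j+\sum_{i\in Z}f_{ij}(g_j-g_i)+\sum_{l\in Z\cup C}w_{jl}(g_j-g_l).$$
Multiply this by $\psi_j'y_j^p$, sum over $j\in Z$, and add the result to (7). The left side becomes $\Delta V+\psi_q'y_q^p$. The right side has three kinds of terms.

*Directed terms.* Apply the upper bound in (3). The coefficient of $y_j^p$, for $j\in Z$, is then
$$\sum_{i\in Z}f_{ij}\big[\psi_i-\psi_j-\psi_j'(g_i-g_j)\big]-\epsilon_j(\psi_j-g_j\psi_j').$$
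It is nonpositive, because $\psi$ is concave and $\psi(0)>0$. The coefficient of $y_c^p$, for $c\in C$, is $\sum_if_{ic}\psi_i\le\sum_if_{ic}(\psi(0)+\psi'(0)g_i)$.

*Links within $Z$.* By (A2), each contributes $w_{ij}$ times the left side of (5), which is nonpositive.

*Links between $i\in Z$ and $c\in C$.* Each contributes $w_{ic}$ times
$$t_{ic}\psi_iD_\lambda(y_i,y_c)+g_i\psi_i'y_i^p\le-t_{ic}\psi(0)D_\lambda(y_c,y_i)+g_i\psi'(0)y_c^p\le\big(rp\psi(0)+\psi'(0)g_i\big)y_c^p,$$
where we used (5) and then (3).

Altogether,
$$\Delta V+\psi_q'y_q^p\le\sum_{c\in C}m_cy_c^p,\qquad m_c=\sum_{i\in Z}(f_{ic}+w_{ic})\big(rp\psi(0)+\psi'(0)g_i\big).\tag{8}$$
Summing over $k$, with $V(0)=0$ and $V\ge0$, gives $\psi_q'\|x_q\|_p^p\le\sum_cm_c\|x_c\|_p^p$. By (2),
$$\frac{\sum_cm_c}{\psi_q'}=\frac{rpb\,g_0+1-\gamma}{1-\gamma}\Big(1+\frac{g_q}{g_0}\Big)^\gamma.$$
If $\gamma>0$, choose $g_0=\gamma/(rpb)$. If $\gamma=0$, let $g_0\to0$. This gives (6), with $\mu$ proportional to $m$. Dividing by $\|u\|_p^p$ and taking suprema proves the statement on gains. ∎

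**Remark 1.** For $r=1$, (6) gives $\|x_q\|_p\le\max_c\|x_c\|_p$. Letting $p\to1$ and $p\to\infty$ recovers all of [1, Theorem 1]. The proof also permits inputs at any number of nodes outside $Z$.

**Remark 2.** For the continuous-time model $\pi_i\dot x_i=\sum_j(f_{ij}+t_{ij}w_{ij})(x_j-x_i)$, the chain rule gives (7) with $\dot V$ in place of $\Delta V$ and with $\lambda=1$. Hence (6) holds for $L_p$ norms, with constant $K(\gamma_*)$, for every $1<p<\infty$.

The exponent $\gamma_\lambda$ exceeds $\gamma_*$ when $r>1$. The next theorem removes this loss for small step sizes, at the price of a factor of two.

**Theorem 2.** *Let $r>1$, $1<p<\infty$ and $p\ne1+\nu$. There is an $h_0>0$, depending only on $p$ and $r$, such that (A1)–(A4) with $h\le h_0$ imply (6) with constant $2K(\gamma_*)$. In particular, $\mathcal A_p^p\le2K(\gamma_*)$.*

*Proof.* Implied constants depend only on $p$ and $r$, and also on $\varepsilon$ where indicated. Fix the input, and hence the matrices $A(k)$. Replacing the cutset signals by their absolute values, and raising the diagonal until the rows in $Z$ sum to one, produces a majorant of each $|x_i|$. We may therefore assume that $x\ge0$ and that $v_i=\Delta x_i$ satisfies
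$$\pi_iv_i=\sum_j(f_{ij}+t_{ij}w_{ij})(x_j-x_i).$$

Use $\psi$, $V$ and $m_c$ from the previous proof, with $\lambda=1$ and $\gamma=\gamma_*$. Put $\eta_i=\Delta(px_i^{p-1})$ and $R_i=\psi_iv_i\eta_i\ge0$, and define
$$R=\sum_{i\in Z}\pi_iR_i=\sum_{i\in Z}\sum_j(f_{ij}+t_{ij}w_{ij})(x_j-x_i)\psi_i\eta_i.\tag{9}$$
Convexity gives $\Delta(x_i^p)\le px_i^{p-1}v_i+v_i\eta_i$. Thus (7) holds with $\lambda=1$, after adding $R$ on the right. Repeating the derivation of (8), and keeping the dissipation, gives
$$\Delta V+\psi_q'x_q^p\le\sum_cm_cx_c^p-S+R,\qquad S=\sum_{\text{links}}w_{ij}\mathcal D+\sum_{i,j}f_{ij}\psi_i\mathcal B_{ij},\tag{10}$$
where $\mathcal B_{ij}=x_j^p-x_i^p-D_1(x_i,x_j)$. We absorb $R$ by adding a gradient term to $V$.

*Step 1: lower bounds on the dissipation.* For a pair $i,j$, let $\bar x$ and $\bar g$ be the averages of the endpoint values. Put $\bar\psi=\psi(\bar g)$, $\beta=2\gamma/p$, and
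$$\xi=x_j-x_i,\qquad \delta=\frac{g_j-g_i}{\bar g+g_0},\qquad \ell=\xi-\beta\delta\bar x.$$
Then $|\xi|\le2\bar x$, $|\delta|\le2$, and $\psi_i,\psi_j\le2\bar\psi$. Expressions of positive degree in $(x_i,x_j)$ are read as zero when $\bar x=0$. Taylor's formula gives $\mathcal B_{ij}\gtrsim\bar x^{p-2}\xi^2$.

For a link, shift the variable in $\mathcal D$ to $\tau\in[-\frac12,\frac12]$. Completing the square writes its integrand as
$$\frac{p^2(1-\gamma)}{4\gamma}\,\Psi\cdot(\bar x+\tau\xi)^{p-2}\Big[\Big(t\xi-\ell+\beta\delta(\xi-\delta\bar x)\frac{\tau}{1+\tau\delta}\Big)^2+\kappa\xi^2\Big],$$
where $\kappa=(r-t)(t-1/r)$. On $|\tau|\le\frac14$, the prefactor is comparable to $\bar\psi\bar x^{p-2}$. On that interval, the Gram matrix of $1$ and $\tau/(1+\tau\delta)$ is positive definite, uniformly for $|\delta|\le2$. Writing $\mathcal D=\bar\psi\bar x^{p-2}\mathcal N^2$ with $\mathcal N\ge0$, we obtain
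$$|t\xi-\ell|+|\delta(\xi-\delta\bar x)|+\sqrt\kappa\,|\xi|\lesssim\mathcal N.$$
Now use the identities
$$(t-1+\beta)\xi=(t\xi-\ell)+\beta(\xi-\delta\bar x),\qquad (t-1)\xi=(t\xi-\ell)-\beta\delta\bar x.$$
Neither $t-1+\beta$ nor $t-1$ vanishes at a zero of $\kappa$, because $1-\beta=1/r$ only when $p=1+\nu$. Hence $|\delta\xi|\lesssim\mathcal N$ and $|\xi|\lesssim\mathcal N+|\delta|\bar x$. It follows that
$$|t\xi-\ell|+|\delta\xi|+\delta^2\bar x+\xi^2/\bar x\lesssim\mathcal N.\tag{11}$$

*Step 2: terms of (9) that are absorbed directly.* For every $\varepsilon>0$,
$$|\xi\eta_i|\le\varepsilon\bar x^{p-2}\xi^2+O_\varepsilon(v_i\eta_i).\tag{12}$$
To see this, fix a small $\varepsilon'>0$. The claim is clear if $|v_i|\ge\varepsilon'|\xi|$. Otherwise $|\eta_i|\lesssim(\varepsilon')^{\min(1,p-1)}\bar x^{p-2}|\xi|$. This follows from the mean value theorem if $x_i\ge\bar x/2$. If $x_i<\bar x/2$, then $|\xi|>\bar x$, and it follows from Hölder continuity of $z^{p-1}$.

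By (12), each directed term of (9) is at most $f_{ij}(\frac12\psi_i\mathcal B_{ij}+O(R_i))$. A link with $|\delta|\ge\frac12$ has $|\xi|\lesssim\mathcal N$, so it contributes at most $w_{ij}(\frac12\mathcal D+O(R_i+R_j))$. Here we set $R_c=0$ on $C$.

For a link to $c\in C$ with $|\delta|<\frac12$, we have $\bar\psi\le2\psi(0)$. Either $x_c\ge\bar x/2$, or $|\xi|>\bar x$ and hence $|\xi|\lesssim\mathcal N$. By (12), this link contributes at most $w_{ic}(\frac12\mathcal D+\frac12\psi(0)x_c^p+O(R_i))$.

*Step 3: links within $Z$ with $|\delta|<\frac12$.* On these links, $\psi_i$ and $\psi_j$ are comparable to $\bar\psi$ and equal $\bar\psi(1+O(|\delta|))$. Put $E_{ij}=\frac12p(p-1)\bar\psi\bar x^{p-2}\ell^2$. We claim that
$$\Theta:=t\xi(\psi_i\eta_i-\psi_j\eta_j)+\Delta E_{ij}\le\tfrac12\mathcal D+O(R_i+R_j).\tag{13}$$
Let $v=\max(|v_i|,|v_j|)$, and fix a small $\varepsilon\in(0,\frac14)$.

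**Case 1:** $v\ge\varepsilon\bar x$. The endpoint states at both times are $O_\varepsilon(v)$. By homogeneity, $\Theta=O_\varepsilon(\bar\psi v^p)=O_\varepsilon(R_i+R_j)$.

**Case 2:** $v<\varepsilon\bar x$ and $|\xi|\ge\bar x$. Here $\Theta\lesssim\varepsilon^{\min(1,p-1)}\bar\psi\bar x^p$, while (11) gives $\mathcal D\gtrsim\bar\psi\bar x^p$. Thus (13) holds if $\varepsilon$ is small enough in terms of $p$ and $r$.

**Case 3:** $v<\varepsilon\bar x$ and $|\xi|<\bar x$. The endpoint states at both times are comparable to $\bar x$. With $\chi=p(p-1)\bar\psi\bar x^{p-2}$, Taylor expansion gives
$$\psi_j\eta_j-\psi_i\eta_i=\chi\big[v_j-v_i+O\big((|\delta|+|\xi|/\bar x+v/\bar x)\,v\big)\big],$$
$$\Delta E_{ij}=\chi\big[\ell(v_j-v_i)+O\big(|\delta\ell|v+\ell^2v/\bar x+v^2\big)\big].$$
The leading terms of $\Theta$ combine to $\chi(\ell-t\xi)(v_j-v_i)$. By (11), $\Theta\lesssim\chi(\mathcal Nv+v^2)$. Since $\chi v^2\lesssim R_i+R_j$, Young's inequality gives (13).

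*Step 4: summation.* Let $E=\sum w_{ij}E_{ij}$, summed over the links of Step 3. By (A1) and (A4), $\sum_j(f_{ij}+w_{ij})\le rh\pi_i$. Steps 2 and 3 therefore give
$$R+\Delta E\le\tfrac12S+\tfrac12\sum_cm_cx_c^p+O(h)R.$$
Choose $h_0$ so that the last term is at most $R/2$. Then (10) yields
$$\Delta(V+2E)+\psi_q'x_q^p\le2\sum_cm_cx_c^p.$$
Since $E(0)=0$ and $E\ge0$, the proof ends as in Theorem 1. ∎

We turn to lower bounds. The following lemma lets us prescribe the cutset signals and still draw conclusions about gains from a single source.

**Lemma 3.** *Fix a schedule for the rows in $Z$ and nonnegative cutset signals on a finite horizon, not all zero. The network can be completed upstream of $C$ so that $\mathcal A_p$ equals the resulting ratio $\|x_q\|_p/\max_c\|x_c\|_p$.*

*Proof.* Scale the prescribed signals to values $z_c(k)\in[0,1]$. Use a source with $x_s(k+1)=u(k)$, and a node $s'$ that copies $x_s(1)$ at time 2 and then holds its value. Set $x_c(k+3)=z_c(k)x_{s'}(k+2)$, with $x_c=0$ at earlier times. Delay the schedule and extend the horizon by three steps. All rows are substochastic. Each response in $Z\cup C$ is $u(0)$ times the prescribed response, so its gain is the norm of that response. ∎

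The exponent $\gamma_*$ cannot be lowered, whatever the step size.

**Theorem 3.** *Let $1\le p<\infty$, $r>1$, $0<h\le1$ and $\gamma<\gamma_*$. There are networks satisfying (A1)–(A4), with $f=0$, equal $\pi_i$ and arbitrarily large $\rho$, for which $\mathcal A_p^p\ge\rho^\gamma$ on a suitable horizon.*

*Proof.* We build a layered network that cycles through several weight patterns. The target's response is a hitting probability, which we estimate by Cramér's change of measure.

*Step 1: a planar walk.* For $\theta\in\mathbb R^2$, define a law on $\xi\in\{-1,1\}^2$ by
$$P_\theta(\xi)=r^{\xi_1\xi_2}e^{\theta\cdot\xi-\Lambda(\theta)},$$
where $\Lambda$ normalizes. The function $\Lambda$ is even, so $\Lambda(\theta)=\Lambda(0)+\frac12\theta^T\Sigma\theta+O(|\theta|^4)$. The matrix $\Sigma$ has unit diagonal and off-diagonal entry $2\nu/(1+\nu^2)$. For small $a>0$, put
$$\sigma=\gamma_*/\nu,\qquad \theta=a(1,-\sigma),\qquad \theta'=\theta+\frac{2a}p(-\gamma_*,\sigma).$$
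Direct substitution gives $\theta'^T\Sigma\theta'=\theta^T\Sigma\theta$ and $\Sigma\theta'=a\frac{1-\nu^2}{1+\nu^2}(1,\sigma)$. The mean $m=(m_1,m_2)$ of $P_{\theta'}$ is $\Sigma\theta'+O(a^3)$, so both coordinates are positive and of order $a$. Also,
$$I:=(\theta'-\theta)\cdot m-\Lambda(\theta')+\Lambda(\theta)=\frac{2a}p(\sigma m_2-\gamma_*m_1)+O(a^4).\tag{14}$$
Fix a small $a$ for which $e^{2a\sigma}$ is rational. For a large integer $T$, put $n=\lceil T^{2/3}\rceil$ and $L=\lceil Tm_1\rceil+2n$.

*Step 2: the network.* Consider the chain on heights $0,\dots,2T$ that steps up or down with probabilities proportional to $e^{-a\sigma}$ and $e^{a\sigma}$, and holds instead of leaving this range. It is reversible, with rational stationary law $\varpi(j)\propto e^{-2a\sigma j}$.

Choose a finite set $Y$ and a height map $H$ on $Y$ such that a fraction $\varpi(j)$ of the points have height $j$. Lift the chain to $Y$ by choosing uniformly among the points of the new height. The lifted matrix $Q$ is symmetric and stochastic. By Birkhoff's theorem it is an average of permutation matrices. That is, for some probability distribution $\alpha$ on the permutations of $Y$,
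$$Q(y,y')=\alpha\{\phi:\phi(y)=y'\}.$$

The vertices are $q$ and the pairs $(l,\phi)$, where $0\le l\le L$ and $\phi$ is a permutation of $Y$. Layer $L$ is the cutset. Join $q$ to each vertex of layer 0 with weight one. Join $(l,\phi)$ to $(l+1,\phi')$ with weight $e^{2al}\alpha(\phi'\phi^{-1})$. Take the $\pi_i$ equal and large enough for (A4).

All vertices in a layer have the same total weight to each adjacent layer, so $g$ is constant on layers. The series law gives
$$\rho=e^{2a(L-1)}\Big(1+\sum_{l=0}^{L-1}e^{-2al}\Big),\qquad \ln\rho=2am_1T+o(T).\tag{15}$$

*Step 3: the schedule.* There is one phase for each $y\in Y$, and all phases have the same duration. In phase $y$, give $(l,\phi)$ the height $H(\phi(y))$. On a link from height $j$ in layer $l$ to height $j'$ in layer $l+1$, set $t=r^{j'-j}$. This is admissible because $|j'-j|\le1$. Set $t=1$ on the links at $q$.

A cutset signal equals one if its vertex has height at least $Tm_2$, and zero otherwise. Since $\phi(y)$ runs through $Y$ as $y$ does, every cutset vertex has
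$$\text{time average of }x_c^p=\varpi\{j\ge Tm_2\}\le e^{-2a\sigma m_2T}.\tag{16}$$

*Step 4: the response.* Within a phase, consider the walk that moves with probabilities proportional to $t_{ij}w_{ij}$. The state $x_q$ converges geometrically to the probability that this walk, started at $q$, first meets $C$ at a height of at least $Tm_2$. Away from the extreme layers and heights, its layer and height increments have law $P_\theta$. For steps toward $q$, this uses the symmetry of $Q$.

We bound the probability from below by the following sequence of events. First, the walk moves to layer 0 at height 0 and takes $n$ steps of type $(1,1)$. Since $\varpi(0)\ge1-e^{-2a\sigma}$, this has probability $e^{-O(n)}$.

Next, it takes $T$ steps whose partial sums $S_k$ satisfy $|S_k-km|_\infty<n$ for all $k\le T$. These steps avoid the extreme layers and heights. Under $P_{\theta'}$, the event has probability tending to one, by Kolmogorov's inequality. On the event, the likelihood ratio of $P_\theta$ to $P_{\theta'}$ is $e^{-TI+O(n)}$.

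Finally, at most $2n+1$ steps of type $(1,1)$ take the walk to $C$ at a sufficient height. The hitting probability is therefore at least $e^{-TI-o(T)}$.

For long enough phases, Lemma 3, (14) and (16) give
$$\ln\mathcal A_p^p\ge T(2a\sigma m_2-pI)-o(T)=T\big(2a\gamma_*m_1+O(a^4)\big)-o(T).$$
By (15), $\liminf_{T\to\infty}\ln\mathcal A_p^p/\ln\rho\ge\gamma_*-O(a^2)$. Taking $a$ small proves the theorem. ∎

These networks are very large. When $p>1+\nu$, which includes every $p\ge2$, a string with one cut vertex is already extremal. By a **string of length $d$** we mean $C=\{0\}$, $Z=\{1,\dots,d\}$, $f=0$, and links of unit weight between consecutive vertices. For the target $q=d$, we have $\rho=d$.

**Theorem 4.** *Let $r>1$ and $1+\nu<p<\infty$. There is a $c_0>0$, depending only on $p$ and $r$, with the following property. For every $d\ge1$ and $0<h\le1$, the string of length $d$ with $q=d$ admits weights $\pi_i$ and fluctuations satisfying (A1)–(A4) for which $\mathcal A_p^p\ge c_0d^{\gamma_*}$ on a suitable horizon.*

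*Proof.* We first construct a random profile whose link currents form a martingale, and then realize it by switching on separated time scales.

*Step 1: the profile.* Link $i$ joins $i$ and $i-1$. It has two modes, indexed by $\epsilon=\pm\nu$:
$$t=\frac{1-\epsilon}{1+\epsilon}\in\{1/r,r\},\qquad \sigma=\frac{\epsilon(1+\epsilon)}{p-1+\nu^2},\qquad \omega=1-\gamma_*-pt\sigma.$$
The hypothesis $p>1+\nu$ gives $\sigma<1$. Substitution shows that, in both modes,
$$\omega=(1-\epsilon)(1-\sigma)>0,\qquad pt\sigma(1-\sigma)-p\sigma\omega=-\gamma_*\omega.\tag{17}$$
Start with $z_d=1$ and $J_{d+1}=0$. For $i=d,\dots,1$, choose a random mode $(t_i,\sigma_i,\omega_i)$, and put
$$z_{i-1}=(1-\sigma_i/i)z_i>0,\qquad J_i=t_i(z_i-z_{i-1}).$$
Choose the probabilities so that $J_i$ has conditional mean $J_{i+1}$, given the earlier choices. The conditional mean of $t_i\sigma_i$ must then be zero for $i=d$, and
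$$t_{i+1}\sigma_{i+1}\,\frac{i}{i+1-\sigma_{i+1}}$$
for $i<d$. This is feasible, because the fraction lies in $(0,1)$ and the two values of $t\sigma$ have opposite signs.

Let $M_i=\mathbb E[z_i^p\omega_i]$. For $j\ge2$, conditioning and (17) give
$$M_{j-1}=\mathbb E\Big[z_j^p\Big(1-\frac{\sigma_j}j\Big)^p\Big(1-\gamma_*-pt_j\sigma_j\frac{j-1}{j-\sigma_j}\Big)\Big]=\Big(1-\frac{\gamma_*}j+O(j^{-2})\Big)M_j.$$
Here we used that both values of $\omega$ are positive. Multiplying over $j$ yields
$$\mathbb E z_0^p\lesssim M_1\lesssim d^{-\gamma_*},\tag{18}$$
with constants depending only on $p$ and $r$.

*Step 2: realization in time.* Fix $d$, and let implied constants now depend on it. For a large integer $N$, take $\pi_i=N^{2i-1}$ and a horizon of $T=N^{2d}$ steps. Assumption (A4) holds once $N\ge2r/h$. Call the intervals $[lN^{2i},(l+1)N^{2i})$, with $l$ an integer, the $i$-blocks.

Assign modes to links $d,\dots,1$ in turn, keeping the mode of link $i$ constant on $(i-1)$-blocks. On an $i$-block, the modes of the higher links are fixed, and so are $z_i$ and $J_{i+1}$. Distribute the modes of link $i$ over the $N^2$ sub-blocks so that, in every initial segment, each count is within one of the count prescribed by Step 1. The partial sums of $J_{i+1}-J_i$ within the block are then $O(N^{2i-2})$. As $N\to\infty$, the time average of $z_0^p$ tends to $\mathbb Ez_0^p$.

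Prescribe $x_0(k)=z_0(k)$, and put $y_i=x_i-z_i$, so that $y_0=0$. All states are bounded, and $\Delta x_i=O(1/\pi_i)$. For $1\le i\le d$,
$$\pi_i\Delta x_i=t_i(y_{i-1}-y_i)+t_{i+1}(y_{i+1}-y_i)+J_{i+1}-J_i,$$
where the $t_{i+1}$ term is absent for $i=d$. Multiplying by $y_i$ and summing gives
$$\sum_{k,i}t_i(y_i-y_{i-1})^2=\sum_{k,i}y_i(J_{i+1}-J_i)-\sum_{k,i}\pi_iy_i\Delta x_i.$$
Consider the terms with index $i$ on one $i$-block. Summation by parts bounds their contribution to the first sum on the right by $O(N^{2i-2})(1+N^{2i}/\pi_i)$. Since $z_i$ is constant on the block, their contribution to the second sum telescopes, up to the terms $\frac12\pi_i(\Delta x_i)^2$. It is therefore $O(\pi_i+N^{2i}/\pi_i)$. Both bounds are $O(N^{2i-1})$, so the whole right side is $O(T/N)$.

Hence the time average of $y_d^2$ tends to zero, and that of $x_d^p$ tends to one. Lemma 3 and (18) complete the proof. ∎

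Theorems 2 and 4 together show that, for $r>1$, $1+\nu<p<\infty$ and $h\le h_0$, the worst amplification on a string of length $d$ is
$$\sup\mathcal A_p\asymp d^{\,\nu^2/(p-1+\nu^2)},$$
with constants depending only on $p$ and $r$.

Finally, we show that reciprocity and some restriction on the step size are both needed.

**Theorem 5.** *Let $r>1$ and $1\le p<\infty$.*

*(i) If the condition $t_{ij}=t_{ji}$ is dropped, then $\mathcal A_p$ is unbounded on strings with $\rho=1$, for every $h$.*

*(ii) With $h=1$, there are strings satisfying (A1)–(A4), with $\rho$ arbitrarily large, for which $\mathcal A_p^p\gtrsim\rho$.*

*Proof.* In both parts we use Lemma 3, and read $A(k)$ as the transition matrix of a walk running backward in time.

(i) Take the string of length $d$ with $q=1$, so that $\rho=1$, and let $\pi_i=2r/h$. First set $x_0=1$, $t_{i,i-1}=r$ and $t_{i,i+1}=1/r$. The walk drifts toward 0, so every $x_i$ is at least $\frac12$ after $O(d)$ steps.

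Then set $x_0=0$ and exchange the two values of $t$. The vector $\phi_i=1-r^{-2i}$ satisfies $A_Z\phi\ge(1-r^{-2d})\phi$, where $A_Z$ is the principal submatrix on $Z$. Thus $x_1\ge\phi_1/4$ for a further $\lfloor r^{2d}/2\rfloor$ steps, and $\mathcal A_p^p\gtrsim r^{2d}/d$.

(ii) Take $q=d$, $\pi_i=2$ and $\epsilon=1-1/r$. First set $x_0=1$ and $t_{i,i+1}(k)=t_{i+1,i}(k)=1+\epsilon(-1)^{i+k}$. The walk is the image, under $j\mapsto\min(j,2d+1-j)$, of a walk on $\{0,\dots,2d+1\}$ with constant drift $\pm\epsilon$. Again every $x_i$ is at least $\frac12$ after $O(d)$ steps.

Then set $x_0=0$ and $t=1$. By Kolmogorov's inequality, the unbiased walk from $d$ avoids both ends for $\lfloor d^2/2\rfloor$ steps with probability at least $\frac12$. Thus $x_d\ge\frac14$ for that long, and $\mathcal A_p^p\gtrsim d$. ∎

## IV. Numerical Illustration

Table I evaluates Theorem 1 for $p=2$ and $h=\frac12$. Because $\gamma_\lambda$ is of second order in $r-1$, moderate fluctuations cost little. For $r=1.1$, the gain a million links down a string exceeds the gain at the cut vertex by less than ten percent.

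| $r$ | $\gamma_\lambda$ | $\rho=10$ | $\rho=10^3$ | $\rho=10^6$ |
|---|---|---|---|---|
| 1 | 0 | 1 | 1 | 1 |
| 1.1 | 1/111 | 1.05 | 1.07 | 1.10 |
| 1.25 | 1/21 | 1.19 | 1.33 | 1.57 |
| 2 | 1/3 | 2.73 | 5.87 | 18.6 |

*Table I. The bound $K(\gamma_\lambda)^{1/2}$ on $\mathcal A_2$, rounded up.*

## V. Applications of the Analysis

### A. Signal-to-Noise Ratios

Suppose that all nodes are measured with the same noise intensity, and that the signal-to-noise ratio is proportional to $\|x_i\|_p$, as in [1]. Under the hypotheses of Theorem 1, the best sensor on a cutset is within a factor $K(\gamma_\lambda)^{1/p}$ of a sensor at the target, for every input. Theorems 3 and 4 show that, under fluctuations, the remote sensor can be the better one.

### B. Propagation in Nonlinear Networks

Suppose that the nodes in $Z$ obey
$$x_i(k+1)=x_i(k)+\frac1{\pi_i}\sum_jw_{ij}\varphi_{ij}\big(x_j(k)-x_i(k)\big).$$
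Assume that $w$ is symmetric, $\varphi_{ij}(0)=0$, $\varphi_{ji}(z)=-\varphi_{ij}(-z)$, and $1/r\le\varphi_{ij}(z)/z\le r$ for $z\ne0$. Assume also that $r\sum_jw_{ij}\le h\pi_i$ with $h<1$. Take $t_{ij}=\varphi_{ij}(z)/z$ at $z=x_j-x_i$, with $t_{ij}=1$ when $z=0$. Then (A1)–(A4) hold, so Theorem 1 bounds the propagation of disturbances of any amplitude. Our lower bounds use scheduled switching, and we do not claim that time-invariant nonlinearities attain them.

## VI. Conclusions

Under reciprocal fluctuations, and for $1<p<\infty$ and $h<1$, the cutset comparison of [1] persists up to a power of $\rho$. For $r>1$, $p\ne1+\nu$ and $h\le h_0(p,r)$, the optimal power is $\nu^2/(p-1+\nu^2)$. For larger $h<1$, and at $p=1+\nu$, we have only shown that it lies between $\gamma_*/p$ and $\gamma_\lambda/p$; these values meet as $h\to0$. For $p=1$ and $r>1$, Theorem 3 excludes every power below one, and it remains open whether a bound in terms of $\rho$, $r$ and $h$ alone exists.
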